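# The price of derandomising volume computation

Claude

*Autonomous unpublished manuscript*

## Convex hulls, projections and two-stage stochastic programs

**Abstract**

We ask whether the volume of an explicitly described convex body can be approximated without random bits. For linear images of spectrahedra, given with a strictly feasible point and an outer radius, we prove that a deterministic fully polynomial approximation scheme exists if and only if promise-BPP = P. For linear images of polytopes given by inequalities, the same equivalence holds with quasi-polynomial time on both sides.

We also treat the convex hull of $2n$ points in $\mathbb{R}^n$. A deterministic quasi-polynomial scheme for its volume would derandomise all circuits of polylogarithmic depth in quasi-polynomial time. It would also show that nondeterministic quasi-polynomial time has no formulas of polynomial size. All these conclusions already follow from approximation within a factor $2^{n^{1-\gamma}}$, for any fixed $0<\gamma<1$.

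The equivalences come from writing an arbitrary Boolean circuit into the second stage of a stochastic program. The volume of a polytope given by its own facets is not covered.

## 1 Introduction

This paper is about the following problem. Given a convex body $K\subset\mathbb{R}^n$ and $0<\epsilon\le1$, find a number $V$ with

$$V/(1+\epsilon)\le \operatorname{vol}(K)\le(1+\epsilon)V .$$

Dyer, Frieze and Kannan [9] solved it in randomised polynomial time, using only a membership oracle. In that model no deterministic polynomial algorithm comes close [3, 11]. Dyer, Kannan and Stougie [10] carried the randomised approach over to two-stage stochastic programming, where they used methods from volume estimation to evaluate the expected recourse.

A stochastic program, however, is given by matrices, and oracle lower bounds say nothing about an algorithm that can read them. The same is true of a polytope given by its vertices or by inequalities. Whether randomness is needed for explicit inputs is a long-standing question; see [4, 7].

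Deterministic schemes are known for special bodies, such as the convex hull of a cross-polytope and one point [2], or a cube cut by a fixed number of suitable constraints [15]. For general polytopes given by inequalities there are deterministic estimates within exponential factors [4, 8]. We know of no earlier result showing that a deterministic scheme for explicit bodies would settle open problems of complexity theory. The #P-hardness of exact computation does not show this, since it concerns exponentially small errors.

We consider three descriptions of $K$, all with rational data.

- A *hull* is a list of points, and $K$ is their convex hull.
- An *SDP image* is a body $K=W(Q)$, where $W$ is a matrix of rank $n$ and $Q=\{w \mid M_0+\sum_i w_iM_i\succeq0\}$. The input includes a point at which this matrix is positive definite, and the radius of a ball about the origin containing $Q$.
- An *LP image* is an SDP image with diagonal matrices $M_i$, so that $Q$ is a polytope given by inequalities.

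For each description we show what a deterministic algorithm would have to achieve.

In Section 2 we turn a threshold circuit of size $s$ and depth $d$ into a hull of $2n$ points in $\mathbb{R}^n$, with $n=O(s)$. Moving one point by $s^{-O(d)}$ changes the volume by an amount that reveals the acceptance probability of the circuit. Thus a deterministic polynomial scheme for hulls derandomises threshold circuits of constant depth. A quasi-polynomial one derandomises all circuits of polylogarithmic depth, including the identity test for symbolic determinants, in quasi-polynomial time (Theorem 4.2). The construction starts from Khachiyan's use of a cross-polytope with an extra point [18].

Section 3 introduces a second-stage cost function whose mean, and whose unit level set, encode an acceptance probability. Section 4 collects the facts we need from complexity theory.

To realise that cost function for circuits of arbitrary depth, we need a convex relaxation of a circuit in which a small error at the inputs causes only a small error at the output. In the usual linear relaxation the error can double at each level. This dependence was studied by Hrubeš [16], and for formulas it can be avoided [12, 16]. In Section 5 we give, for every circuit, relaxations in which the error grows by a factor of at most 2 in total. One is semidefinite and has polynomial size. The other is linear and has size $2^{O(\log^2s)}$.

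The tools in that section are known. They are the relaxations of Sherali and Adams [24] and Lasserre [19], fingerprints updated as in memory checking [6], Schwartz's lemma [23], expander codes [25], and sampling a codeword along an expander walk [1, 22]. Sum-of-squares proofs of the distance of expander codes appear in [17]. Our contribution there is to combine these into a bound that does not depend on the depth.

In Section 6 we deduce the two equivalences (Theorem 6.2). SDP images have a deterministic polynomial scheme exactly when promise-BPP = P. LP images have a deterministic quasi-polynomial scheme exactly when promise-BPP can be solved in deterministic quasi-polynomial time.

## 2 Convex hulls

We write $x^+=\max\{x,0\}$, and $\mathbf e_1,\dots,\mathbf e_n$ for the unit vectors. An input of a circuit $C$ is identified with a sign vector $\sigma\in\{-1,1\}^k$, the $j$th bit being $(1+\sigma_j)/2$. The output is $C(\sigma)\in\{0,1\}$, and $p(C)$ is the fraction of inputs with $C(\sigma)=1$.

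A *threshold gate* with input bits $z_j$ outputs 1 if $\sum_ja_jz_j\ge b$, and 0 otherwise. Here $a_j$ and $b$ are integers. The size of a threshold circuit is the number of inputs and gates, plus the sum of the absolute values of all these integers. AND, OR and NOT are threshold gates, so ordinary circuits are included.

We begin with two elementary lemmas.

**Lemma 2.1** *Let $K\subset\mathbb{R}^n$ be a full-dimensional polytope containing $0$ and $x$. For each facet $F$ whose hyperplane misses $0$, write that hyperplane as $\{\xi\mid\nu_F\cdot\xi=1\}$, and let $\mu_F=\operatorname{vol}(\operatorname{conv}(0,F))$. Then $\sum_F\mu_F=\operatorname{vol}(K)$ and, for $\eta>0$,*

$$\operatorname{vol}(\operatorname{conv}(K,(1+\eta)x))=\operatorname{vol}(K)+\sum_F\mu_F\,\big((1+\eta)\,\nu_F\cdot x-1\big)^+ .$$

PROOF. The pyramids $\operatorname{conv}(0,F)$ subdivide $K$. Adding the point $x'=(1+\eta)x$ adds one pyramid $\operatorname{conv}(x',F)$ for each facet whose inequality $x'$ violates, and these pyramids have disjoint interiors. A facet inequality with right-hand side 0 holds at $x$, and hence at $x'$. For any other violated facet, the heights of $x'$ and $0$ over $F$ are in the ratio $\nu_F\cdot x'-1$. □

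**Lemma 2.2** *Let $C$ be a threshold circuit with $k\ge1$ inputs, size $s$ and depth $d\ge1$. In time polynomial in $s$ we can find $n\le2s+1$ and a rational recurrence*

$$y_j=\sigma_j\quad(j\le k),\qquad y_i=\Big(b_i+\sum_{j<i}a_{ij}y_j\Big)^+\quad(k<i\le n) \tag{1}$$

*with the following properties. For $\theta=1/(140n^2)$ and $\eta=(\theta/3s)^{d+1}$, we have $|b_i|+\sum_j|a_{ij}|\le\theta$ for all $i$, and $y_n=\eta\,C(\sigma)$ for all $\sigma$.*

PROOF. For an integer $S$, the indicator of $S\ge b$ is $(S-b+1)^+-(S-b)^+$. So each gate is the difference of two units of the form (1), and we give both units the depth of the gate. Add a last unit, of depth $d+1$, equal to the positive part of the output. The absolute values of the coefficients of each unit sum to at most $3s$.

Now multiply every unit of depth $h$ by $(\theta/3s)^h$, the inputs having depth 0. A unit depends only on units of smaller depth. Hence each of its coefficients, including the constant, is multiplied by at most $\theta/3s$. □

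The two polytopes are defined in Figure 1. Each input gets a pair of opposite points, and each unit gets a pair of nearby points. We will see that most of the volume lies under facets that choose one point from each pair, and that these choices follow the recurrence (1).

> **Procedure Hull**
> **begin**
> compute $n$, $\eta$, $a_{ij}$, $b_i$ as in Lemma 2.2;
> **for** $i=k+1,\dots,n$ **do**
> $\qquad c_i\leftarrow1-b_i-\sum_{k<j<i}a_{ij}$;
> $\qquad q_i\leftarrow\big(\mathbf e_i+\sum_{j\le k}a_{ij}\mathbf e_j-\sum_{k<j<i}a_{ij}\mathbf e_j\big)/c_i$;
> **endfor**;
> $K\leftarrow$ the hull of $\pm\mathbf e_j$ $(j\le k)$ and $\mathbf e_i,q_i$ $(k<i\le n)$;
> $K'\leftarrow$ the same hull with the point $\mathbf e_n$ replaced by $(1+\eta)\mathbf e_n$;
> **end**

Figure 1: The polytopes of a circuit

**Theorem 2.1** *Given a threshold circuit $C$ of size $s$ and depth $d$, Procedure Hull finds in polynomial time a number $\eta\ge s^{-O(d)}$ and two polytopes $K,K'\subset\mathbb{R}^n$, each the hull of at most $2n$ points, such that*

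$$\left|\frac{\operatorname{vol}(K')-\operatorname{vol}(K)}{\eta\operatorname{vol}(K)}-(1-p(C))\right|\le\frac1{20}.$$

PROOF. We first bound the volume of $K$ from above. Let $B$ be the unit ball of the $\ell_1$-norm, and let

$$K_0=\{x\in B\mid x_i\ge0\text{ for }i>k\},\qquad\operatorname{vol}(K_0)=2^k/n!\,.$$

Since $|c_i-1|\le\theta$, we have $\|q_i-\mathbf e_i\|_1\le2\theta/(1-\theta)\le3\theta$. Hence $K\subseteq K_0+3\theta B$. The set $K_0$ contains the translate of $B/2n$ centred at $\sum_{i>k}\mathbf e_i/2n$. So $K$ lies in a translate of $(1+6n\theta)K_0$, and

$$\operatorname{vol}(K)\le(1+6n\theta)^n\,2^k/n!\,. \tag{2}$$

Next we find a facet for each input $\sigma$. Let $y$ solve (1), and put

$$\nu(\sigma)=(\sigma_1,\dots,\sigma_k,\,1-y_{k+1},\dots,1-y_n).$$

Then $\nu(\sigma)\cdot(\pm\mathbf e_j)=\pm\sigma_j$ for $j\le k$. For $i>k$,

$$\nu(\sigma)\cdot\mathbf e_i=1-y_i,\qquad\nu(\sigma)\cdot q_i=1+\frac{b_i+\sum_{j<i}a_{ij}y_j-y_i}{c_i}.$$

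By (1), both values are at most 1 and at least one equals 1. Thus $\nu(\sigma)\cdot x\le1$ on $K$, with equality at one point, at least, from each of the $n$ pairs.

Choose one such point from each pair. These points form a triangular matrix whose diagonal entries have absolute value at least $1/(1+\theta)$. Therefore $\nu(\sigma)$ defines a facet $F(\sigma)$, and $\mu_{F(\sigma)}\ge(1+\theta)^{-n}/n!$. Different inputs give different facets. With (2) we obtain

$$\frac{\mu_{F(\sigma)}}{\operatorname{vol}(K)}\ge e^{-7n^2\theta}\,2^{-k}\ge\frac{19}{20}\,2^{-k}. \tag{3}$$

Both polytopes contain $0$, so $K'=\operatorname{conv}(K,(1+\eta)\mathbf e_n)$. By Lemma 2.1, the quotient in the theorem is the average, with weights $\mu_F/\operatorname{vol}(K)$, of

$$\rho_F=\eta^{-1}\big((1+\eta)\,\nu_F\cdot\mathbf e_n-1\big)^+ .$$

Since $\mathbf e_n\in K$, every $\rho_F$ lies in $[0,1]$. If $C(\sigma)=0$, then $y_n=0$ and $\rho_{F(\sigma)}=1$. If $C(\sigma)=1$, then $y_n=\eta$ and $\rho_{F(\sigma)}=0$. By (3), the average lies between $\frac{19}{20}(1-p(C))$ and $1-\frac{19}{20}p(C)$. □

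The precision needed here deteriorates with the depth. To remove this dependence we use a second stage.

## 3 Two-stage stochastic programming

In a two-stage program a decision $x$ is taken before a random vector $\xi$ is observed. A recourse action is then chosen, at cost $v(\xi-Tx)$, and the objective includes the expectation of that cost. We write the second stage as

$$v(\xi)=\min\{cw\mid Ww=\xi,\ w\in\mathcal C\},\qquad\mathcal C=\Big\{w\ \Big|\ \sum_iw_iM_i\succeq0\Big\}. \tag{4}$$

Only $\xi$ is random. We call the recourse *linear* if the $M_i$ are diagonal, and *semidefinite* in general. It is *complete* if (4) is feasible for every $\xi$.

The link with volume is that, when the minimum is attained, the set of right-hand sides that can be met at unit cost is

$$\{\xi\mid v(\xi)\le1\}=W(Q),\qquad Q=\{w\in\mathcal C\mid cw\le1\}. \tag{5}$$

For a circuit $C$ with $k\ge2$ inputs, the cost function we aim for is

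$$v_C(\xi)=\|\xi\|_1-C(\operatorname{sign}\xi)\,\min_i|\xi_i|\qquad(\xi\in\mathbb{R}^k).$$

If some $\xi_i$ is zero then the last term vanishes, so the sign given to zero does not matter.

**Lemma 3.1** *For $\xi$ uniform on $[-1,1]^k$,*

$$\mathbf E[v_C(\xi)]=\frac k2-\frac{p(C)}{k+1}.$$

*Moreover,*

$$\operatorname{vol}\{\xi\in\mathbb{R}^k\mid v_C(\xi)\le1\}=\frac{2^k}{k!}\Big(1+\frac{p(C)}{k-1}\Big).$$

PROOF. The signs of the $\xi_i$ are independent of their absolute values, and the minimum of $k$ independent uniform variables on $[0,1]$ has mean $1/(k+1)$. This gives the first formula.

In an orthant rejected by $C$, the level set is a simplex of volume $1/k!$. In an accepted orthant it is, up to reflection, $\{\xi\ge0\mid\sum_i\xi_i-\min_i\xi_i\le1\}$. The part where $\xi_i$ is smallest is the simplex with vertices $0$, $(1,\dots,1)/(k-1)$ and $\mathbf e_j$ $(j\ne i)$. Each of these $k$ parts has volume $1/((k-1)\,k!)$. □

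## 4 Complexity

Let $L$ be the length of the input. A *polynomial scheme* solves the problem of Section 1 in time $(L/\epsilon)^{O(1)}$, and a *quasi-polynomial scheme* in time $2^{\log^{O(1)}(L/\epsilon)}$. A *coarse approximation* finds the volume within a factor $2^{n^{1-\gamma}}$, for some fixed $0<\gamma<1$.

To *estimate* a circuit $C$ means to compute $p(C)$ within an additive error of $1/10$. This task is complete for promise-BPP, the class of promise problems with bounded-error randomised polynomial algorithms. That is, circuits can be estimated in deterministic polynomial time if and only if every problem in that class can be solved in deterministic polynomial time. The same holds for quasi-polynomial time. We refer to [13] for background.

**Lemma 4.1** *A deterministic coarse approximation in polynomial (quasi-polynomial) time gives a deterministic polynomial (quasi-polynomial) scheme. This holds for LP images, for SDP images, and for hulls of at most $2n$ points in $\mathbb{R}^n$.*

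PROOF. Let $m=\lceil(n/\epsilon)^{1/\gamma}\rceil$. For an image $K$, the product $K^m$ is an image of the same kind, with volume $\operatorname{vol}(K)^m$.

For a hull, translate so that $0\in K$. Place $m$ copies of $K$ in complementary coordinate subspaces of $\mathbb{R}^{mn}$ and take their hull, which has at most $2mn$ points. Its gauge is the sum of the gauges of the copies. A body in $\mathbb{R}^n$ with gauge $g$ has volume $\frac1{n!}\int e^{-g}$. So the new hull has volume $(n!\operatorname{vol}(K))^m/(mn)!$.

In either case, an $m$th root gives $\operatorname{vol}(K)$ within a factor $2^{(mn)^{1-\gamma}/m}\le2^\epsilon\le1+\epsilon$. □

The next lemma is the standard direction of our equivalences (cf. [13]).

**Lemma 4.2** *If promise-BPP can be solved in deterministic polynomial (quasi-polynomial) time, then SDP images have a deterministic polynomial (quasi-polynomial) scheme.*

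PROOF. From the input we can compute balls inside and outside $Q$, and hence inside and outside $K$, whose radii have polynomial bit length. The ellipsoid method solves weak linear optimisation over $Q$, and so over $K$. This gives a weak membership test for $K$ in polynomial time [14].

By [9], distinguishing $\operatorname{vol}(K)\ge(1+\epsilon)V$ from $\operatorname{vol}(K)\le V$, with $1/\epsilon$ in unary, is therefore in promise-BPP. Apply the deterministic algorithm to all powers $V$ of $1+\epsilon$ in the range allowed by the two balls. There are polynomially many, and the answers locate $\operatorname{vol}(K)$ within a factor $(1+\epsilon)^2$. □

We also use the following result, stated for the case of formulas.

**Theorem 4.1** *Murray and Williams [21]*
*Suppose that for some $0<\beta<1$ an algorithm running in time $O(2^{k-k^\beta})$ distinguishes unsatisfiable formulas from formulas accepting at least a quarter of their inputs, for formulas with $k$ variables and size $2^{k^\beta}$. Then some language in $\mathrm{NQP}=\mathrm{NTIME}(2^{\log^{O(1)}n})$ has no formulas of polynomial size.* □

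**Theorem 4.2** *Suppose there is a deterministic coarse approximation for hulls of at most $2n$ points in $\mathbb{R}^n$.*

1. *If it runs in polynomial time, then threshold circuits of any fixed depth can be estimated in deterministic polynomial time.*
2. *If it runs in quasi-polynomial time, then circuits of size $s$ and depth $d$ can be estimated in deterministic time $2^{(d\log s)^{O(1)}}$. In that case one can decide in deterministic quasi-polynomial time whether a square matrix of integer affine forms has determinant identically zero. Moreover, some language in NQP has no formulas of polynomial size.*

PROOF. By Lemma 4.1 we have a scheme. Run it on the polytopes of Theorem 2.1 with $\epsilon=\eta/200$. Since $\operatorname{vol}(K')/\operatorname{vol}(K)\le2$, we obtain the quotient in that theorem within $6\epsilon/\eta<1/20$. This estimates $C$, and $1/\epsilon=s^{O(d)}$ gives both running times.

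To test a determinant of order $m$, substitute independent random integers from a range whose size is a power of 2 between $2m$ and $4m$. A nonzero determinant stays nonzero with probability at least $1/2$ [23]. The test is computed by an efficiently constructible circuit of polynomial size and polylogarithmic depth [5].

Finally, a formula of size $2^{k^\beta}$ can be rebalanced to depth $O(k^\beta)$ [26]. It can then be estimated in time $2^{k^{O(\beta)}}$, and Theorem 4.1 applies when $\beta$ is small enough. □

## 5 Stable relaxations of circuits

In this section $C$ is a Boolean circuit with wires $z_1,\dots,z_s$. The first $k$ are the inputs, where $2\le k<s$. Every later wire is a function of two earlier ones, and $z_s$ is the output.

We work with real functions on all of $\{0,1\}^s=\mathbb F_2^s$, including the assignments that break the gates. For $t>k$, let $g_t(z)$ be 1 if $z$ violates the gate defining $z_t$, and 0 otherwise.

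A *block* is a linear map from $\mathbb F_2^s$ to $\mathbb F_2^b$, where $b=O(\log s)$. Given a family of blocks, let $\mathcal V_j$ be the span of the functions that depend on the values of at most $j$ blocks. We consider two cones of linear functionals $\tilde{\mathbf E}$.

- The *linear cone* consists of the functionals on $\mathcal V_3$ with $\tilde{\mathbf E}f\ge0$ for every nonnegative function $f$ of at most three blocks.
- The *semidefinite cone* consists of the functionals on $\mathcal V_6$ with $\tilde{\mathbf E}f^2\ge0$ for every $f\in\mathcal V_3$.

The second condition implies the first, by taking square roots. Evaluation at any point $z$ belongs to both cones.

These cones are explicit. The space $\mathcal V_j$ has a basis of characters $\chi_S(z)=(-1)^{S\cdot z}$, where $S$ ranges over the sums of $j$ vectors, each in the row space of a block. We use the numbers $\tilde{\mathbf E}\chi_S$ as coordinates. The linear cone has one inequality for each triple of blocks and each value which that triple takes. The semidefinite cone is given by $(\tilde{\mathbf E}\chi_{S+S'})\succeq0$, where $S,S'$ index the basis of $\mathcal V_3$. Both descriptions can be written down in time polynomial in $s$ and the number of blocks.

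In both cones, expectation under the uniform distribution on $\mathbb F_2^s$ is strictly feasible. Also, every coordinate satisfies

$$|\tilde{\mathbf E}\chi_S|\le\tilde{\mathbf E}1. \tag{6}$$

This follows from $1\pm\chi_S\ge0$ in the linear case, and from the $2\times2$ principal minors in the semidefinite case.

Now fix an input, and let $y\in\mathbb F_2^s$ be the correct values of the wires on it. Let $e_i(z)$ be the indicator of $z_i\ne y_i$. We want to bound $\tilde{\mathbf E}e_s$ by the errors at the inputs and the gates. The blocks must not depend on $y$, which is used only in the analysis.

The idea is to follow the event that *some* wire so far is wrong. That event is too complicated to belong to $\mathcal V_3$, so we replace it by a disagreement of fingerprints. A *fingerprint* is a finite list of linear maps $H_r:\mathbb F_2^s\to\mathbb F_2^b$, $r\in R$. Write $z^{(t)}=(z_1,\dots,z_t,0,\dots,0)$. Let $A_{t,r}(z)$ be the indicator of $H_r(z^{(t)})=H_r(y^{(t)})$, and let $A_t$ be its average over $r\in R$.

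**Assumptions A:**

1. The blocks include each wire, each gate together with its two arguments, and each map $z\mapsto H_r(z^{(t)})$;
2. $\tilde{\mathbf E}f\ge0$ for every nonnegative function $f$ of at most three blocks;
3. $\tilde{\mathbf E}[e_iA_t]\le\delta\,\tilde{\mathbf E}[1-A_t]$ for all $i\le t\le s$, where $\delta=1/(8s)$.

**Lemma 5.1** *Under Assumptions A,*

$$\tilde{\mathbf E}e_s\le2\sum_{i\le k}\tilde{\mathbf E}e_i+2\sum_{t>k}\tilde{\mathbf E}g_t. \tag{7}$$

PROOF. Let $D_t=\tilde{\mathbf E}[1-A_t]$, so that $D_0=0$ and $D_t\ge0$. By linearity of $H_r$, if $A_{t-1,r}=1$ and $z_t=y_t$, then $A_{t,r}=1$. For an input wire this gives $A_{t-1,r}-A_{t,r}\le e_t$. For a gate with arguments $z_i,z_j$ we have $e_t\le e_i+e_j+g_t$, and hence

$$A_{t-1,r}-A_{t,r}\le(e_i+e_j)A_{t-1,r}+g_t .$$

Each of these inequalities involves at most three blocks, so we may apply $\tilde{\mathbf E}$ and average over $r$. Using A.3, we get

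$$D_t\le D_{t-1}+\tilde{\mathbf E}e_t\quad(t\le k),\qquad D_t\le(1+2\delta)D_{t-1}+\tilde{\mathbf E}g_t\quad(t>k).$$

Finally, A.2 and A.3 give

$$\tilde{\mathbf E}e_s=\tilde{\mathbf E}[e_sA_s]+\tilde{\mathbf E}[e_s(1-A_s)]\le(1+\delta)D_s .$$

Since $(1+2\delta)^s\le e^{1/4}<2$, the lemma follows. □

Any good fingerprint satisfies A.3 when $\tilde{\mathbf E}$ is a true expectation. We need fingerprints for which A.3 follows from the constraints of a small cone.

**Lemma 5.2** *In time $2^{O(\log^2s)}$ we can construct a fingerprint and a family of blocks such that Assumptions A hold for every $y$ and every member of the linear cone.*

PROOF. Let $h=\lceil\log_2s\rceil$, and let $q$ be the least power of 2 with $q\ge9sh$. Take $R=\mathbb F_q^h$. Write a vector of $\mathbb F_2^s$ on the leaves of a complete binary tree of height $h$, padding with zeros. Given $r\in R$, label each node of height $j$ by

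$$(\text{label of left child})+r_j\,(\text{label of right child}).$$

Let $H_r$ be the label of the root. Every label is an $\mathbb F_2$-linear function with $\log_2q$ bits. As blocks we take those required by A.1, together with every label computed from $z^{(t)}$, for all $t$ and $r$. There are $2^{O(\log^2s)}$ of them.

Fix $i\le t$. Let $d_j$ indicate that $z^{(t)}$ and $y^{(t)}$ give different labels to the ancestor of leaf $i$ at height $j$. Then $d_0=e_i$ and $d_h=1-A_{t,r}$, so

$$e_iA_{t,r}=\sum_{j=1}^he_i(d_{j-1}-d_j).$$

Fix $r_1,\dots,r_{j-1}$ and average the $j$th term over $r_j$. The result is a function of three blocks, namely $z_i$ and the labels of the two children. If $d_{j-1}=0$, it is at most 0. If $d_{j-1}=1$, the differences at the two children are not both zero, so at most one value of $r_j$ makes $d_j=0$. Thus this function is everywhere at most $e_i/q$.

Applying $\tilde{\mathbf E}$, averaging over the other coordinates of $r$, and summing over $j$, we obtain

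$$\tilde{\mathbf E}[e_iA_t]\le\frac hq\,\tilde{\mathbf E}e_i\le\frac hq\Big(\tilde{\mathbf E}[e_iA_t]+\tilde{\mathbf E}[1-A_t]\Big).$$

Since $h/(q-h)\le\delta$, this is A.3. □

With sums of squares available, polynomially many fingerprint maps suffice.

**Lemma 5.3** *In time $s^{O(1)}$ we can construct a fingerprint and a family of blocks such that Assumptions A hold for every $y$ and every member of the semidefinite cone.*

PROOF. We need two standard objects, for a suitable large constant $\Delta$.

- By [20], we can construct in polynomial time a simple $\Delta$-regular graph on $N$ vertices, $s\le N\le s^{O(1)}$, whose transition matrix $P$ satisfies $\|P-J\|\le1/64$. Here $J$ is the matrix with all entries $1/N$.
- By the Gilbert–Varshamov bound, there is a binary linear code of length $\Delta$, dimension at least $3\Delta/4$ and minimum weight at least $\Delta/32$.

Following [25], consider the assignments of bits to the edges for which the $\Delta$ bits at every vertex form a word of the short code. They form a linear space of dimension at least $N\Delta/2-N\Delta/4\ge s$. Gaussian elimination gives a linear map $G$ from $\mathbb F_2^s$ into this space such that each $z_i$ appears on a fixed edge of $G(z)$.

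Let $\ell=\lceil128\ln(8sN)\rceil$, and let $R$ be the set of walks with $2\ell$ steps. Let $H_r(z)$ list the bits of $G(z)$ on all edges meeting a vertex of $r$. This is $O(\log s)$ bits, and $|R|=N\Delta^{2\ell}=s^{O(1)}$. We take just the blocks required by A.1.

Let $\Sigma_j$ be the set of sums of squares of members of $\mathcal V_j$. Then $\Sigma_j\Sigma_{j'}\subseteq\Sigma_{j+j'}$, every nonnegative function of one block lies in $\Sigma_1$, and $\tilde{\mathbf E}$ is nonnegative on $\Sigma_3$. For vectors indexed by vertices we use the inner product $\langle f,f'\rangle=\frac1N\sum_uf_uf'_u$ and its norm. Products of vectors are taken coordinatewise.

Fix $t$. Let $d_{uu'}$ indicate that $G(z^{(t)})$ and $G(y^{(t)})$ differ on the edge $uu'$. Let $b_u$ indicate that they differ on some edge at $u$. Put

$$a_u=1-b_u,\qquad\alpha=\langle1,b\rangle=\|b\|^2\in\Sigma_1 .$$

We first express the distance of the code as a sum of squares. The functions

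$$b_ub_{u'}-d_{uu'}\quad(u'\sim u)\qquad\text{and}\qquad\frac1\Delta\sum_{u'\sim u}d_{uu'}-\frac{b_u}{32}$$

are nonnegative, and each depends on one block. Averaging them shows that $\langle b,Pb\rangle-\alpha/32\in\Sigma_1$. Since $J+I/64-P\succeq0$, we also have $\alpha^2+\alpha/64-\langle b,Pb\rangle\in\Sigma_1$. Adding the two gives

$$\alpha^2-\alpha/64\in\Sigma_1. \tag{8}$$

Next we treat the walk. Define vectors $f^{(0)}=a$ and $f^{(j)}=a\,(Pf^{(j-1)})$ for $1\le j\le\ell$. The entry $f^{(j)}_u$ is the fraction of the walks with $j$ steps from $u$ that meet no vertex $u'$ with $b_{u'}=1$. It is an average of functions of one block, so it lies in $\mathcal V_1$. Joining two walks at their common starting point shows that

$$A_t=\|f^{(\ell)}\|^2\in\Sigma_1 .$$

Write $f=f^{(j-1)}$, and note that $af=f$ and $\|a\|^2=1-\alpha$. We have the identity

$$\Big(1-\frac\alpha2\Big)\|f\|^2-\|f^{(j)}\|^2=\|b\,(Pf)\|^2+\Big\langle f,\Big(\frac{I+J}2-P^2\Big)f\Big\rangle+\frac{\|a\|^2\|f\|^2-\langle a,f\rangle^2}2. \tag{9}$$

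The first term on the right lies in $\Sigma_2$. The second lies in $\Sigma_1$, because $P^2\preceq(I+J)/2$. The third equals $\frac1{4N^2}\sum_{u,u'}(a_uf_{u'}-a_{u'}f_u)^2$, and so lies in $\Sigma_2$.

Multiply (9) by $\alpha$, multiply (8) by $\|f\|^2/2$, and add. The terms in $\alpha^2$ cancel, leaving

$$\tfrac{127}{128}\,\alpha\|f^{(j-1)}\|^2-\alpha\|f^{(j)}\|^2\in\Sigma_3 .$$

Apply $\tilde{\mathbf E}$ for $j=1,\dots,\ell$. Since $\alpha\|f^{(0)}\|^2=\alpha-\alpha^2$, this gives

$$\tilde{\mathbf E}[\alpha A_t]\le\big(\tfrac{127}{128}\big)^\ell\,\tilde{\mathbf E}[\alpha-\alpha^2]\le\frac\delta N\,\tilde{\mathbf E}\alpha. \tag{10}$$

Now let $i\le t$, and let $u$ be an end of the edge carrying $z_i$. Then $b_u-e_i$ is a nonnegative function of one block, so $N\alpha-e_i\in\Sigma_1$. Multiplying by $A_t$ gives $\tilde{\mathbf E}[e_iA_t]\le N\,\tilde{\mathbf E}[\alpha A_t]$.

Also, if the walk $r$ starts at $u$, then $1-A_{t,r}-b_u$ is a nonnegative function of one block. Averaging over $r$ gives $\tilde{\mathbf E}\alpha\le\tilde{\mathbf E}[1-A_t]$. These two inequalities and (10) prove A.3. □

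## 6 Circuits as recourse problems

We can now realise the cost function of Section 3.

**Theorem 6.1** *Let $C$ be a Boolean circuit with $k\ge2$ inputs and $s$ wires. We can construct a second stage (4) with complete recourse and $v=v_C$,*

1. *in time $s^{O(1)}$ with semidefinite recourse;*
2. *in time $2^{O(\log^2s)}$ with linear recourse.*

*In both cases all coordinates on the set $Q$ in (5) lie in $[-1,1]$, and a strictly feasible point of $Q$ is found within the same time.*

PROOF. The variables are $w=(\tilde{\mathbf E},x',x'')$. Here $\tilde{\mathbf E}$ lies in the cone of Lemma 5.3 or of Lemma 5.2, and $x',x''\in\mathbb{R}^k_+$. Put $m_i=\tilde{\mathbf E}[2z_i-1]$ for $i\le k$, and

$$\kappa=\frac1{k-1}\,\tilde{\mathbf E}\Big[k-z_s+2\sum_{t>k}g_t\Big].$$

Define

$$Ww=\frac m{k-1}+x'-x'',\qquad cw=\kappa+\sum_i(x'_i+x''_i).$$

Since $1-z_s$ and the $g_t$ are nonnegative functions of one block, $\kappa\ge\tilde{\mathbf E}1$. With (6), this bounds the coordinates on $Q$. For a strictly feasible point, take the uniform expectation and $x'=x''=(1,\dots,1)$, and scale so that $cw=1/2$.

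Fix $\xi$, and let $\sigma$ be a sign vector with $\sigma\cdot\xi=\|\xi\|_1$.

Suppose first that $C(\sigma)=0$. Taking $\tilde{\mathbf E}=0$ gives a feasible solution of cost $\|\xi\|_1$. For the lower bound, take any feasible $w$ and apply Lemma 5.1 with $y$ the computation on $\sigma$. Here $e_s=z_s$ and $2\sum_{i\le k}\tilde{\mathbf E}e_i=k\,\tilde{\mathbf E}1-\sigma\cdot m$. So (7) says that $\sigma\cdot m\le(k-1)\kappa$. Consequently

$$\|\xi\|_1=\sigma\cdot Ww\le cw .$$

Now suppose that $C(\sigma)=1$, and let $\mu=\min_i|\xi_i|$. Take $\tilde{\mathbf E}$ to be $(k-1)\mu$ times evaluation at the computation on $\sigma$. It contributes $\mu\sigma$ to $Ww$, at cost $(k-1)\mu$. The remainder $\xi-\mu\sigma$ can be met by $x',x''$ at cost $\|\xi\|_1-k\mu$. The total is $\|\xi\|_1-\mu$.

For the lower bound, note that $\|\xi\|_1-\mu$ is the sum of the $k-1$ largest $|\xi_i|$. For any feasible $w$ we have $|m_i|\le\tilde{\mathbf E}1\le\kappa$, and hence

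$$|\xi_i|\le\frac\kappa{k-1}+x'_i+x''_i .$$

Summing over those $k-1$ indices gives $\|\xi\|_1-\mu\le cw$. □

By Lemma 3.1, computing the expected recourse of this program within $1/(10(k+1))$ estimates $C$. Here $\xi$ is uniform on a cube and the cost lies between $0$ and $k$, so sampling reaches this accuracy easily. A deterministic polynomial algorithm for the same task would give promise-BPP = P in the semidefinite case. In the linear case it would estimate all circuits in time $2^{O(\log^2s)}$.

Our main result on volume follows in the same way.

**Theorem 6.2** *The following statements are equivalent.*

1. *Every problem in promise-BPP can be solved in deterministic polynomial time.*
2. *The volume of an SDP image has a deterministic polynomial scheme.*
3. *For some fixed $0<\gamma<1$, the volume of an SDP image in $\mathbb{R}^n$ can be approximated within a factor $2^{n^{1-\gamma}}$ in deterministic polynomial time.*

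*The three statements obtained by replacing "SDP image" by "LP image", and "polynomial" by "quasi-polynomial", are also equivalent to one another.*

PROOF. In both versions, Lemma 4.2 shows that 1 implies 2. Clearly 2 implies 3, and Lemma 4.1 shows that 3 implies 2.

Assume 2, and let $C$ be a circuit, which we may pad to have $k\ge2$ inputs. By Theorem 6.1 and (5), the set $K=\{\xi\mid v_C(\xi)\le1\}$ can be written as an SDP image in polynomial time, and as an LP image in quasi-polynomial time. By Lemma 3.1,

$$p(C)=(k-1)\Big(\frac{k!}{2^k}\operatorname{vol}(K)-1\Big),\qquad1\le\frac{k!}{2^k}\operatorname{vol}(K)\le2 .$$

One call to the scheme with $\epsilon=1/(20k)$ therefore estimates $C$. Both classes of running times are closed under composition, so 1 follows. □

## 7 Postlude

For projections of spectrahedra, removing the randomness from volume computation is the same problem as removing it from all of promise-BPP. For projections of polytopes this is true up to quasi-polynomial time. Even for the hull of $2n$ points, a deterministic algorithm would prove formula lower bounds that, to our knowledge, are open.

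Three questions remain. First, a version of Lemma 5.2 with polynomial size would give the polynomial equivalence for LP images. Second, we do not know whether hulls are hard for circuits of unrestricted depth, so for them we prove hardness but no equivalence. Third, our results say nothing about the volume of $\{x\mid Ax\le b\}$ itself. Every body we construct has exponentially many facets, and it is in these facets that the inputs of the circuit are stored.
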